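\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{remark}[dfn]{Remark}
\newtheorem{exm}[dfn]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{The Minimal Order of a Dynamical System for Solving Generalized
Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical systems of first, second and third order, driven by the projection
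residual, have been proposed for generalized inverse mixed variational
inequality problems (GIMVIPs). We ask which order is needed. For a strongly
coupled monotone pair of Lipschitz operators with a common normalized modulus
of monotonicity, we determine exactly the least order of a
constant-coefficient system, driven by the residual and its time derivatives,
that solves every problem in the class. For example, if all three monotonicity
moduli equal $1$ and both operators are $\eta$-Lipschitz, then order $n$
suffices if and only if $\eta^2<2n^2+1$. The system of least order is explicit
and converges globally and exponentially in every Hilbert space, with no
smallness condition on the constants. Its discretization converges linearly
with the least possible memory. When only one operator is monotone, we
determine the order up to an absolute factor. An example in $\R^4$ illustrates
the results.
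\end{abstract}

MSC Classification (2020): 47J20, 65K15, 37C75, 93D09.

\section{Introduction}

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set.
Let $f:K\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and
let $T,g:H\to H$. The \textbf{generalized inverse mixed variational inequality
problem (GIMVIP)} asks for a point $w^*$ with $T(w^*)\in K$ and
\begin{equation}\label{gimvi}
\langle g(w^*),y-T(w^*)\rangle+f(y)-f(T(w^*))\ge0,\qquad\forall y\in K.
\end{equation}
For $f=0$, the choice $T=I$ gives the \textbf{variational inequality problem},
and $g=I$ gives the \textbf{inverse variational inequality problem}. For every
$\gamma>0$, the solutions of \eqref{gimvi} are the zeros of the \emph{residual}
\[
A(w):=T(w)-P_K^{\gamma f}\big(T(w)-\gamma g(w)\big),
\]
where $P_K^{\gamma f}(u)$ is the minimizer of
$\gamma f(y)+\frac12\|y-u\|^2$ over $y\in K$.

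First-order systems driven by this residual go back at least to the projection
neural networks of Xia and Wang \cite{XW}; see \cite{Tran1} for the mixed
problem. Tran \cite{Tran2} studied the second-order system
\begin{equation}\label{hb}
\ddot w(t)+\kappa(t)\dot w(t)+\rho(t)A(w(t))=0,
\end{equation}
and then a third-order system with constant coefficients \cite{Tran3}. In both
papers $T$ is $\lambda$-strongly monotone and $\eta$-Lipschitz, $g$ is
$\beta$-Lipschitz, and $(T,g)$ is $\alpha$-strongly coupled monotone. Both also
impose a smallness condition on these constants, whose role is to make $A$
strongly monotone. But when $A$ is strongly monotone, the first-order system
$\dot w=-A(w)$ already converges exponentially. Smith and Jalilzadeh \cite{SJ}
place their hypotheses directly on the residual.

This raises a question. \emph{Without the smallness condition, does a system of
higher order solve more problems, and which order is needed?} We answer it by
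means of the system
\begin{equation}\label{formal}
\Lambda^{-n(n-1)/2}\,w^{(n)}
+\sum_{k=0}^{n-1}\Lambda^{-k(k-1)/2}\,\frac{d^k}{dt^k}\big[A(w)+s_kw\big]=0,
\end{equation}
where $0=s_0<\dots<s_{n-1}$ are explicit and $\Lambda$ is large. It has a
first-order form in which $A$ is never differentiated. Our contributions are
the following.
\begin{itemize}
\item Under the hypotheses of \cite{Tran2,Tran3} \textbf{without the smallness
condition}, system \eqref{formal} with an explicit $n$ converges globally and
exponentially. Its Euler discretization converges linearly and evaluates $A$
once per step (Theorems \ref{thm:cont} and \ref{thm:disc}).
\item When $T/\eta$ and $g/\beta$ are given the same modulus of monotonicity,
this $n$ is the \textbf{exact minimal order} among all constant-coefficient
systems driven by $A$ and its derivatives, for all choices of $\gamma$
(Theorem \ref{thm:main}). For instance, if $T$ and $g$ are just monotone, order
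$n$ suffices if and only if
\[
\frac{\alpha}{\eta\beta}>\frac{1-\cos(\pi/n)}{3+\cos(\pi/n)}.
\]
The thresholds for orders two and three are $1/3$ and $1/7$. The gain comes
from the derivatives of the residual. Derivatives of $w$ alone, however many,
do not lower the first-order threshold.
\item When $g$ is not assumed monotone, we find the minimal order \textbf{up to
an absolute factor}, for $\lambda\le\eta/2$ (Theorem \ref{thm:one}).
\item For monotone $T$ and $g$, the \textbf{best convergence factor} of a
stationary multistep method driven by $A$ is
$1-\exp(-\Theta(\sqrt{\eta\beta/\alpha}))$ as $\eta\beta/\alpha\to\infty$
(Corollary \ref{cor:rate} and Theorem \ref{thm:rate}).
\end{itemize}

Several ingredients come from earlier work. Monotone pairs appear in He's
implicit method \cite{He}. Damping by the derivative of the operator, and its
first-order reformulation, are due to Alvarez, Attouch, Bolte and Redont
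\cite{AABR}. Our Lyapunov argument is a quantitative separation of time scales
\cite{KKO}, and our use of discs follows the circle criterion \cite{Zames} and
scaled relative graphs \cite{RHY}. For linear equations, $k$-step methods and
their analysis by conformal maps are classical \cite{NV,MSV}; a related
argument gives Tannenbaum's optimal gain margin \cite{Tan}. Qu, Wu and Chaffey
\cite{QWC} recently treated compositions of two monotone operators through the
resolvents of the factors. We also use a factorization, but never evaluate the
factors. We know of no earlier determination of the order that a class of
variational inequalities requires.

Section \ref{sec:pre} contains definitions and estimates for $A$. Section
\ref{sec:ex} factorizes $A$ and deduces existence and uniqueness. Sections
\ref{sec:exp} and \ref{sec:disc} prove convergence in continuous and discrete
time, and Section \ref{sec:opt} proves the lower bounds. Section \ref{sec:num}
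gives an example, and Section \ref{sec:con} concludes.

\section{Definitions and Preliminaries}\label{sec:pre}

A pair $(B,B')$ of operators on $H$ is \emph{strongly coupled monotone} with
modulus $c>0$ if
$\langle B(w)-B(v),B'(w)-B'(v)\rangle\ge c\|w-v\|^2$ for all $w,v$. For $B'=I$
this is strong monotonicity of $B$.

Replacing $(T,g,K,f)$ by $(T/\eta,\,g/\beta,\,K/\eta,\,f(\eta\,\cdot)/(\eta\beta))$
and $\gamma$ by $\gamma\beta/\eta$ divides $A$ by $\eta$. It divides the moduli
of $T$, $g$ and $(T,g)$ by $\eta$, $\beta$ and $\eta\beta$, respectively. We
therefore take $\eta=\beta=1$.

\begin{dfn}
Let $0\le\lambda\le1$, $-1\le\zeta\le1$ and $0<\alpha<1$. The class
$\cP(\lambda,\zeta,\alpha)$ consists of all problems \eqref{gimvi}, in all real
Hilbert spaces, in which $T$ and $g$ are $1$-Lipschitz and, for all $w,v\in H$,
\begin{gather*}
\langle T(w)-T(v),w-v\rangle\ge\lambda\|w-v\|^2,\qquad
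\langle g(w)-g(v),w-v\rangle\ge\zeta\|w-v\|^2,\\
\langle T(w)-T(v),g(w)-g(v)\rangle\ge\alpha\|w-v\|^2 .
\end{gather*}
\end{dfn}

For $\zeta=-1$ the second inequality is automatic. Thus $\cP(\lambda,-1,\alpha)$
is the setting of \cite{Tran2,Tran3} without the smallness condition.

\begin{dfn}\label{def:sys}
Let $\gamma>0$, and let $p(\xi)=\sum p_k\xi^k$ and $q(\xi)=\sum q_k\xi^k$ be
real polynomials, with $p$ monic of degree $n\ge1$ and $\deg q<n$.
\begin{itemize}
\item[(i)] The \emph{residual system of order $n$} is
$p(\frac d{dt})w+q(\frac d{dt})A(w)=0$, understood as
\begin{equation}\label{state}
\dot y_k=y_{k-1}-p_{k-1}w-q_{k-1}A(w)\quad(1\le k\le n),\qquad y_0=0,\quad w=y_n.
\end{equation}
\item[(ii)] The \emph{$n$-step residual method} is
$p(\Delta)w+q(\Delta)A(w)=0$, where $\Delta$ is the forward difference. These
are exactly the recurrences
$w_{j+n}=\sum_{k=0}^{n-1}\big(a_kw_{j+k}+b_kA(w_{j+k})\big)$ with real
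constants $a_k,b_k$.
\end{itemize}
The system or method \emph{solves} a class if, for every problem in the class
and all initial data, $w$ converges to the solution.
\end{dfn}

\noindent\textbf{Notation.} Given a class and $\gamma>0$, put
\[
\ell:=\frac{\lambda+\gamma\zeta}2,\qquad
R:=\frac12\sqrt{1+\gamma^2-2\gamma\alpha},\qquad
\omega:=R-\ell,\qquad Q(s):=s^2+2\ell s+\gamma\alpha .
\]
We call $\gamma$ \emph{admissible} if $\ell>-\sqrt{\gamma\alpha}$, that is, if
$Q>0$ on $[0,\infty)$. Every $\gamma<4\alpha$ is admissible, and every $\gamma$
is admissible if $\zeta\ge0$. For admissible $\gamma$ and $s\ge0$, let
\[
d(s):=\sqrt{Q(s)+R^2}-R>0,\qquad
\Phi(s):=\int_s^\infty\frac{dt}{Q(t)},\qquad\Phi(\infty):=0 .
\]
The order of our system will be
\begin{equation}\label{N}
N_\gamma:=\begin{cases}
1,&\omega<0,\\
1+\big\lfloor\Phi(0)/\Phi(\omega)\big\rfloor,&\omega\ge0.
\end{cases}
\end{equation}

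The first lemma shows that nearby shifts of $A$ are strongly coupled monotone,
even when $A$ is not monotone.

\begin{lem}\label{lem:est}
Consider a problem in $\cP(\lambda,\zeta,\alpha)$ and an admissible $\gamma$.
Then $A$ is $\sqrt{1+\gamma^2}$-Lipschitz, and the following hold.
\begin{enumerate}
\item[(i)] $\|A(w)-A(v)+s(w-v)\|\ge d(s)\|w-v\|$ for $s\ge0$ and $w,v\in H$.
\item[(ii)] If $s>\omega$, then $A+sI$ is $(s-\omega)$-strongly monotone.
\item[(iii)] Let $0\le s<t$, $m=(s+t)/2$ and $r=(t-s)/2$. If $r<d(m)$, then
$(A+sI,A+tI)$ is strongly coupled monotone with modulus $d(m)^2-r^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x,u,u_1,u_2$ be the increments of $I,A,T,\gamma g$ between two distinct
points $v,w$, each divided by $\|w-v\|$. We have
\[
A=\tfrac12(T+\gamma g)+\tfrac12\big(I-2P_K^{\gamma f}\big)\circ(T-\gamma g).
\]
The operator $I-2P_K^{\gamma f}$ is nonexpansive, because proximal operators
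are firmly nonexpansive \cite{BC}. With $\bar u=(u_1+u_2)/2$, this gives
\begin{equation}\label{ball}
\|u-\bar u\|\le R_0:=\tfrac12\|u_1-u_2\|\le R .
\end{equation}
Hence
$\|u\|\le\|\bar u\|+R_0\le(\|u_1\|^2+\|u_2\|^2)^{1/2}\le\sqrt{1+\gamma^2}$.
Also $\langle u,x\rangle\ge\ell-R$, which proves (ii). For $s\ge0$,
\[
\|\bar u+sx\|^2=R_0^2+\langle u_1,u_2\rangle+2s\langle\bar u,x\rangle+s^2
\ge R_0^2+Q(s).
\]
So $\|u+sx\|\ge\sqrt{R_0^2+Q(s)}-R_0$. The right side decreases in $R_0$, which
proves (i). Finally, (iii) follows from (i) and the identity
$\langle u+sx,u+tx\rangle=\|u+mx\|^2-r^2$.
\end{proof}

The function $\Phi$ turns the condition $r<d(m)$ into a bound on step length.

\begin{lem}\label{lem:phi}
Let $\gamma$ be admissible, $0\le s<t<\infty$, $m=(s+t)/2$ and $r=(t-s)/2$. If
$s\ge\omega$, then $r<d(m)$. If $s<\omega$, then $d(m)-r$ has the same sign as
$\Phi(\omega)-\big(\Phi(s)-\Phi(t)\big)$.
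\end{lem}

\begin{proof}
The number $d(m)-r$ has the sign of
\[
Q(m)+R^2-(R+r)^2=Q(s)-(\omega-s)(t-s).
\]
This is positive if $s\ge\omega$. If $s<\omega$, it has the sign of
$\psi(s)-t$, where $\psi(s):=s+Q(s)/(\omega-s)$. Expanding the quadratic $Q$
about $s$ gives
\[
\psi'(s)=\frac{Q(\omega)}{(\omega-s)^2},\qquad
Q(\psi(s))=\frac{Q(\omega)Q(s)}{(\omega-s)^2}.
\]
Thus $\Phi(s)-\Phi(\psi(s))$ is constant on $[0,\omega)$. Letting
$s\uparrow\omega$ shows that the constant is $\Phi(\omega)$. The claim follows
because $\Phi$ is strictly decreasing.
\end{proof}

\section{Factorization, existence and uniqueness of solutions}\label{sec:ex}

Fix a class $\cP(\lambda,\zeta,\alpha)$ and an admissible $\gamma$.

\begin{dfn}
A \emph{chain of length $n$} is a sequence $0=s_0<\dots<s_{n-1}$ with
\[
\frac{s_k-s_{k-1}}2<d\Big(\frac{s_{k-1}+s_k}2\Big)\quad(1\le k<n),
\qquad s_{n-1}>\omega .
\]
Given a chain, we write $B_k:=A+s_kI$ for $0\le k<n$, and $B_n:=I$.
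\end{dfn}

\begin{prop}\label{prop:chain}
For every $n\ge N_\gamma$, the equations $\Phi(s_k)=(1-k/n)\Phi(0)$,
$0\le k<n$, define a chain of length $n$.
\end{prop}

\begin{proof}
If $\omega<0$, apply the first case of Lemma \ref{lem:phi}. Otherwise
\eqref{N} gives $\Phi(0)/n<\Phi(\omega)$. Each difference
$\Phi(s_{k-1})-\Phi(s_k)$ equals $\Phi(0)/n$, so Lemma \ref{lem:phi} gives the
first condition. Since $\Phi(s_{n-1})=\Phi(0)/n$, we also have $s_{n-1}>\omega$.
\end{proof}

\begin{thm}\label{thm:fact}
Fix a chain of length $n$. There are constants $0<\mu\le L$, depending only on
the class, on $\gamma$ and on the chain, with the following property. For every
problem in the class, each $B_k$ is a bijection of $H$, and the operators
\[
F_k:=B_{k-1}\circ B_k^{-1}\qquad(1\le k\le n)
\]
are $\mu$-strongly monotone and $L$-Lipschitz. In particular,
$A=F_1\circ\dots\circ F_n$ and \eqref{gimvi} has a unique solution $w^*$.
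\end{thm}

\begin{proof}
By Lemma \ref{lem:est} there are $c,c',C>0$, independent of the problem, such
that every pair $(B_{k-1},B_k)$ is strongly coupled monotone with modulus $c$,
and
\[
c'\|w-v\|\le\|B_k(w)-B_k(v)\|\le C\|w-v\|\qquad(0\le k\le n).
\]
Suppose that $B_k$ is bijective, as it is for $k=n$. Then $F_k$ is
$(c/C^2)$-strongly monotone and $(C/c')$-Lipschitz. Such an operator is
bijective by the contraction principle. Hence $B_{k-1}=F_k\circ B_k$ is
bijective, and downward induction reaches $B_0=A$.
\end{proof}

Every class has an admissible $\gamma$, so all problems considered here have
unique solutions. Since $A$ is Lipschitz for every $\gamma>0$, each system
\eqref{state} has a unique global $C^1$ trajectory from each initial state.

\section{Exponential convergence}\label{sec:exp}

Fix a chain, constants $\mu,L$ as in Theorem \ref{thm:fact}, and
$\Lambda\ge256L^2/\mu^2$. The first-order form of \eqref{formal} is
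\begin{equation}\label{cascade}
\dot y_k=\Lambda^{k-1}\big(y_{k-1}-s_{k-1}w-A(w)\big)\quad(1\le k\le n),
\qquad y_0=0,\quad w=y_n .
\end{equation}
Multiplying $y_k$ by $\pi_k:=\Lambda^{(n(n-1)-k(k-1))/2}$ turns it into
\eqref{state}, with $q_k=\pi_k$ and $p_k=s_k\pi_k$ for $k<n$. So it is a
residual system of order $n$.

Let $\theta:=16L^2/\mu$. For $y=(y_1,\dots,y_n)\in H^n$, with $y_0=0$, define
\[
e_k:=F_k(y_k)-y_{k-1},\qquad r_k:=B_{k-1}(y_n)-y_{k-1},\qquad
\cE(y):=\sum_{k=1}^n\theta^k\Lambda^{1-k}\|e_k\| .
\]
Then \eqref{cascade} reads $\dot y_k=-\Lambda^{k-1}r_k$. The next lemma serves
in both continuous and discrete time.

\begin{lem}\label{lem:step}
Let $0<h\le\mu L^{-2}\Lambda^{1-n}$ and $y_k^+:=y_k-h\Lambda^{k-1}r_k$. Then
\[
\cE(y^+)\le\Big(1-\frac{\mu h}4\Big)\cE(y),\qquad
\|y_n-w^*\|\le C_0\,\cE(y),\qquad
C_0:=\frac{2\Lambda^{n-1}}{\theta\,d(0)} .
\]
\end{lem}

\begin{proof}
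Put $r_0=r_{n+1}=0$. For $1\le k\le n$ we have $B_k(y_n)-y_k=r_{k+1}$ and
$r_k-e_k=F_k(B_k(y_n))-F_k(y_k)$. Therefore
\begin{equation}\label{re}
\|r_k-e_k\|\le L\|r_{k+1}\|.
\end{equation}
Let $U=\sum_{k=1}^n\theta^k\|e_k\|$ and $V=\sum_{k=1}^n\theta^k\|r_k\|$. By
\eqref{re}, $V\le U+(L/\theta)V$. Since $\theta\ge16L$, we get $V\le2U$.
Moreover $\cE(y)\le U\le\Lambda^{n-1}\cE(y)$. Lemma \ref{lem:est}(i) gives
\[
d(0)\|y_n-w^*\|\le\|A(y_n)\|=\|r_1\|\le V/\theta,
\]
which proves the second estimate.

Now fix $k$ and let $\tau=h\Lambda^{k-1}\le\mu/L^2$. By Theorem \ref{thm:fact},
\begin{align*}
\|F_k(y_k-\tau e_k)-y_{k-1}\|^2
&=\|e_k+F_k(y_k-\tau e_k)-F_k(y_k)\|^2\\
&\le(1-2\mu\tau+L^2\tau^2)\|e_k\|^2\le(1-\mu\tau/2)^2\|e_k\|^2 .
\end{align*}
Replace $y_k-\tau e_k$ by $y_k^+$ and $y_{k-1}$ by $y_{k-1}^+$. Using
\eqref{re}, we obtain
\[
\|F_k(y_k^+)-y_{k-1}^+\|\le\Big(1-\frac{\mu\tau}2\Big)\|e_k\|
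+\tau L^2\|r_{k+1}\|+\frac\tau\Lambda\|r_{k-1}\| .
\]
Multiply by $\theta^k\Lambda^{1-k}$ and sum over $k$. Since $L^2/\theta=\mu/16$
and $\theta/\Lambda\le\mu/16$,
\[
\cE(y^+)-\cE(y)\le
h\Big[-\frac\mu2U+\Big(\frac{L^2}\theta+\frac\theta\Lambda\Big)V\Big]
\le-\frac{\mu h}4U\le-\frac{\mu h}4\cE(y).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:cont}
For every problem in $\cP(\lambda,\zeta,\alpha)$, every trajectory of
\eqref{cascade} satisfies
\[
\|w(t)-w^*\|\le C_0\,\cE(y(0))\,e^{-\mu t/4},\qquad t\ge0 .
\]
Hence, for every admissible $\gamma$ and every $n\ge N_\gamma$, the class is
solved by a residual system of order $n$.
\end{thm}

\begin{proof}
As $h\downarrow0$ we have $y(t+h)=y(t)^++o(h)$, and $\cE$ is Lipschitz. By
Lemma \ref{lem:step}, the locally Lipschitz function $t\mapsto\cE(y(t))$ has
derivative at most $-\frac\mu4\cE(y(t))$ almost everywhere. Integrate this
inequality and use the second estimate of the lemma. The last assertion follows
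from Proposition \ref{prop:chain}.
\end{proof}

\section{Discrete System and Linear Convergence}\label{sec:disc}

The explicit Euler scheme for \eqref{cascade} is
\begin{equation}\label{euler}
y_k^{j+1}=y_k^j+h\Lambda^{k-1}\big(y_{k-1}^j-s_{k-1}w_j-A(w_j)\big),
\qquad y_0^j=0,\quad w_j=y_n^j .
\end{equation}
Each step evaluates $T$, $g$ and $P_K^{\gamma f}$ once. Written as
$y_{k-1}=B_{k-1}(w)+h^{-1}\Lambda^{1-k}\Delta y_k$, the scheme determines
$y_{n-1},\dots,y_0$ from the sequence $w$. The condition $y_0=0$ then becomes
\[
\sum_{k=0}^nh^{-k}\Lambda^{-k(k-1)/2}\,\Delta^k\big[B_k(w)\big]=0 .
\]
Thus \eqref{euler} is equivalent to an $n$-step residual method.

\begin{thm}\label{thm:disc}
Let $0<h\le\mu L^{-2}\Lambda^{1-n}$. For every problem in
$\cP(\lambda,\zeta,\alpha)$, the iterates \eqref{euler} satisfy
\[
\|w_j-w^*\|\le C_0\,\cE(y^0)\,(1-\mu h/4)^j .
\]
Hence, for every admissible $\gamma$ and every $n\ge N_\gamma$, the class is
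solved by an $n$-step residual method.
\end{thm}

\begin{proof}
Iterate Lemma \ref{lem:step} and use Proposition \ref{prop:chain}.
\end{proof}

A longer chain makes $\mu$ and $L$ absolute constants.

\begin{cor}\label{cor:rate}
The class $\cP(0,0,\alpha)$ is solved by a residual method whose linear
convergence factor is at most $1-\frac1{400}\,25600^{-15/\sqrt\alpha}$.
\end{cor}

\begin{proof}
Take $\gamma=1$, so that $Q(s)=s^2+\alpha$ and $\omega=R<1$. The function $d$
is increasing, and on $[0,2]$
\[
\frac{(s+\sqrt\alpha)^2}6\le\frac{s^2+\alpha}3\le d(s)\le\sqrt5 .
\]
Put $s_k=s_{k-1}+d(s_{k-1})/2$, and stop at the first value $s_{n-1}\ge2$. This
is a chain. The numbers $t_k=s_k+\sqrt\alpha$ satisfy
$t_k\ge t_{k-1}+t_{k-1}^2/12$ and $t_{k-1}\le3$. Hence
$1/t_{k-1}-1/t_k\ge1/15$, and $n-1\le15/\sqrt\alpha$.

For $k<n$, the operator $I-F_k=(s_k-s_{k-1})B_k^{-1}$ is $\frac12$-Lipschitz by
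Lemma \ref{lem:est}(i). The operator $F_n=A+s_{n-1}I$ is $1$-strongly monotone
and $5$-Lipschitz. So we may take $\mu=\frac12$, $L=5$ and $\Lambda=25600$ in
Theorem \ref{thm:disc}, with the largest allowed $h$.
\end{proof}

\section{Optimality of the order}\label{sec:opt}

We regard $\C$ and $\C^2$ as real Hilbert spaces with inner product
$\re(v^*w)$. Given a class $\cP$ and $\gamma>0$, let $\Sigma_\gamma$ be the set
of $z\in\C$ for which some problem of $\cP$, on $\C$ or $\C^2$, has a
complex-linear residual with eigenvalue $-z$. Taking $T=g=I$, $K=\{0\}$ and
$f=0$ shows that $-1\in\Sigma_\gamma$. For $s<t$, let $\Gamma(s,t)$ be the
circle with diameter $[s,t]$, and let $\Gamma(s,\infty)$ be the line $\re z=s$.

The following lemma converts eigenvalues into a lower bound on the order.

\begin{lem}\label{lem:count}
Suppose that a residual system or method with data $(\gamma,p,q)$ solves $\cP$.
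Then $p_0=0$ and $q_0>0$. If $0\le\sigma_0<\dots<\sigma_{M-1}\le\infty$ and
every $\Gamma(\sigma_j,\sigma_{j+1})$ meets $\Sigma_\gamma$, then
$\deg q\ge M-1$. In particular, $n\ge M$.
\end{lem}

\begin{proof}
Take $H=\R$, $T(w)=g(w)=w-1$, $K=\{0\}$ and $f=0$. Then $w\to1$ and $A(w)\to0$.
For a method, passing to the limit in the recurrence gives $p_0=0$. For a
system, successive integration of \eqref{state} gives $w(t)/t^n\to-p_0/n!$, so
again $p_0=0$.

Let $z\in\Sigma_\gamma$, with $Av=-zv$ and $v\ne0$, and let $\xi$ be a zero of
$p-zq$. Then $w(t)=e^{\xi t}v$ is a trajectory of the system, and
$w_j=(1+\xi)^jv$ satisfies the recurrence. The solution is $w^*=0$, so in both
cases $\re\xi<0$.

Write $c_k(z)=p_k-zq_k$. By the Gauss--Lucas theorem, the zeros $\xi_i$ of the
$k$th derivative of $p-zq$ lie in the open left half-plane for $k<n$. The
logarithmic derivative of that polynomial at $0$ is
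$(k+1)c_{k+1}(z)/c_k(z)=-\sum_i1/\xi_i$. Therefore
\begin{equation}\label{hur}
\phi_k(z):=\re\big(c_k(z)\overline{c_{k+1}(z)}\big)>0
\qquad(z\in\Sigma_\gamma,\ 0\le k<n).
\end{equation}
Since $c_n=1$, all $c_k(-1)$ are positive. Thus $q_0>0$, and with $J=\deg q$
the function $c_{J+1}$ is a positive constant.

For $s\ge0$ we have $c_0(s)=-q_0s\le0$. So for each $j$ there is an index
$k(j)\in\{0,\dots,J\}$ with
\begin{equation}\label{sign}
c_{k(j)}(\sigma_j)\le0<c_{k(j)+1}(\sigma_j).
\end{equation}
If $\sigma_j=\infty$, this is meant for all large real arguments. Suppose that
$k(i)=k(j)=k$ with $i<j$. Since $c_k$ and $c_{k+1}$ are affine, \eqref{sign}
holds at all points between $\sigma_i$ and $\sigma_j$. Hence $\phi_k\le0$ at
all finite points of $[\sigma_i,\sigma_{i+1}]$.

The function $\phi_k$ is a real linear combination of $1$, $\re z$ and $|z|^2$.
On a circle centered on the real axis, it is therefore an affine function of
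$\re z$. It follows that $\phi_k\le0$ on $\Gamma(\sigma_i,\sigma_{i+1})$; the
case of a line follows by letting the right endpoint tend to infinity. This
contradicts \eqref{hur}. Hence $j\mapsto k(j)$ is injective, and $M\le J+1$.
\end{proof}

We now construct eigenvalues for $\cP(\lambda,\lambda,\alpha)$. Until the end
of Corollary \ref{cor:main}, the symbols $R,\omega,Q,d,\Phi$ denote their
values \emph{at $\gamma=1$}:
\[
R=\sqrt{(1-\alpha)/2},\qquad\omega=R-\lambda,\qquad
Q(s)=s^2+2\lambda s+\alpha .
\]
The parameter $\gamma$ in the residual remains arbitrary. When $\omega\ge0$,
put $b:=\sqrt{R^2+\alpha-\lambda^2}>0$ and
\[
\cD:=\{z:|z+\lambda-ib|\le R\}
=\{z=x+iy:\ |z|^2+2\lambda x+\alpha\le2by\}.
\]

\begin{lem}\label{lem:model}
Let $\cP=\cP(\lambda,\lambda,\alpha)$ with $\omega\ge0$. Let $\gamma>0$ and
$\tau:=\gamma\sqrt{2/(1+\gamma^2)}$.
\begin{enumerate}
\item[(i)] If $z=x+iy\in\partial\cD$, $x\ge0$ and $0<y\le b$, then
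$\tau z\in\Sigma_\gamma$.
\item[(ii)] If $\lambda=0$, then $\sqrt\gamma\,\cD\subset\Sigma_\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: the operators.} The matrices
\[
E_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
E_2=\begin{pmatrix}0&i\\i&0\end{pmatrix},\qquad
E_3=\begin{pmatrix}i&0\\0&-i\end{pmatrix}
\]
are skew-Hermitian, anticommute, and satisfy $E_k^2=-I$ and $E_1E_3=E_2$. Put
\begin{equation}\label{quat}
T=\lambda I+RE_1+bE_3,\qquad g=\lambda I-RE_1+bE_3 .
\end{equation}
Both are unitary, since $\lambda^2+R^2+b^2=1$. Moreover
$g^*T=\alpha I+2R(\lambda E_1+bE_2)$. So $T$ and $g$ satisfy the conditions of
the class.

\emph{Step 2: a criterion.} Let $z=x+iy$ be arbitrary. For a unit vector
$v\in\C^2$, put $v_1=(T+z)v$, $v_2=(\gamma g+z)v$ and $W=v_2^*v_1$. Suppose
that $W$ is real and nonpositive. Let $\nu=-W/\|v_1\|^2$, or $\nu=0$ if
$v_1=0$. Choose $K=\C v_1$ and $f=\frac{\nu}{2\gamma}\|\cdot\|^2$. Then
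$P_K^{\gamma f}$ is $(1+\nu)^{-1}$ times the orthogonal projection onto $K$.
It maps $Tv-\gamma gv=v_1-v_2$ to $v_1$. Hence $Av=Tv-v_1=-zv$, and
$z\in\Sigma_\gamma$.

Write $v^*E_kv=ia_k$. As $v$ varies, $a=(a_1,a_2,a_3)$ covers the unit sphere
of $\R^3$ (this is the Hopf map). By Step 1,
\begin{align*}
\re W&=|z|^2+(1+\gamma)\lambda x+\gamma\alpha
+y\big((1-\gamma)Ra_1+(1+\gamma)ba_3\big),\\
\im W&=x\big((1+\gamma)Ra_1+(1-\gamma)ba_3\big)-(1-\gamma)\lambda y
+2\gamma R(\lambda a_1+ba_2).
\end{align*}
Call this number $W(z,a)$. An affine map $\R^3\to\C$ has the same image on the
unit ball as on the unit sphere. Thus $z\in\Sigma_\gamma$ whenever
$W(z,a)\in(-\infty,0]$ for some $a$ with $|a|\le1$.

\emph{Step 3: proof of} (ii). For $\lambda=0$ and $z\in\cD$, take
\[
a=\frac1{1+\gamma}\Big(0,\ \frac{(1-\gamma)x}R,\ -2\sqrt\gamma\Big).
\]
Then $|a|\le1$ because $|x|\le R$, and
$W(\sqrt\gamma z,a)=\gamma(|z|^2+\alpha-2by)\le0$.

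\emph{Step 4: proof of} (i). Put $C=(1+\gamma)/\sqrt{2(1+\gamma^2)}$ and
$S=(1-\gamma)/\sqrt{2(1+\gamma^2)}$. Then $C^2+S^2=1$ and
$\tau^2/\gamma=1-2S^2$. For $z\in\partial\cD$,
\begin{align*}
\frac{\re W(\tau z,a)}{2\gamma}
&=by-S^2|z|^2-(1-C)\lambda x+y(SRa_1+Cba_3),\\
\frac{\im W(\tau z,a)}{2\gamma}
&=x(CRa_1+Sba_3)-S\lambda y+R(\lambda a_1+ba_2).
\end{align*}
The right sides are homogeneous in $(x,y,\lambda,R,b)$, and so is the relation
$(x+\lambda)^2+(b-y)^2=R^2$. In looking for $a$ we may therefore assume $b=1$.
Put $X=x+\lambda$ and $\varepsilon=1-y\in[0,1)$, so that
$R^2=X^2+\varepsilon^2$. We claim that there are $\vartheta\in[0,1]$ and
$u_1\ge0$ with
\begin{gather}
y(\varepsilon-u_1)-x^2\le\min\{\lambda x,\ \vartheta y\},\label{c1}\\
u_1^2+\big(\lambda(y+u_1)+x(1+u_1)\big)^2\le R^2(1-\vartheta).\label{c2}
\end{gather}
There are two cases.
\begin{itemize}
\item[(a)] If $xX\le y\varepsilon$, take $\vartheta=xX/y\le\varepsilon$ and
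$u_1=\varepsilon-\vartheta$. The left side of \eqref{c1} equals
$\vartheta y-x^2=\lambda x$. The left side of \eqref{c2} equals
\[
\big(\varepsilon(1-\vartheta)-xX\big)^2+\big(X(1-\vartheta)+x\varepsilon\big)^2
=R^2\big((1-\vartheta)^2+x^2\big),
\]
and $x^2\le xX=\vartheta y\le\vartheta(1-\vartheta)$.
\item[(b)] If $xX>y\varepsilon$, take $\vartheta=\varepsilon\lambda/X$ and
$u_1=0$. Then $y\varepsilon-x^2<xX-x^2=\lambda x$ and
$y\varepsilon-x^2\le y\varepsilon(1-x/X)=\vartheta y$. The left side of
\eqref{c2} equals $X^2(1-\vartheta)^2\le R^2(1-\vartheta)$.
\end{itemize}
This proves the claim. Now set
\[
u_3=(1-\vartheta)C+\vartheta,\qquad u_2=\lambda(y+u_1)+x(u_3+Cu_1),\qquad
a=\Big(-\frac{Su_1}R,\ \frac{Su_2}R,\ -u_3\Big).
\]
Since $0<C\le u_3\le1$, inequality \eqref{c2} gives
$u_1^2+u_2^2\le R^2(1-\vartheta)$. By convexity,
$u_3^2\le(1-\vartheta)C^2+\vartheta$. Hence $|a|\le1$. The imaginary part above
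vanishes by the choice of $u_2$. The real part equals
\[
(1-C)\Big[(1+C)\big(y(\varepsilon-u_1)-x^2\big)-C\vartheta y-\lambda x\Big],
\]
which is nonpositive by \eqref{c1}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\cP=\cP(\lambda,\lambda,\alpha)$, and let $N:=N_1$ be given by \eqref{N}
with $\gamma=1$. For $n\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some residual system of order $n$, with some $\gamma>0$, solves $\cP$.
\item[(ii)] Some $n$-step residual method, with some $\gamma>0$, solves $\cP$.
\item[(iii)] $n\ge N$.
\end{enumerate}
Moreover, every residual system that solves $\cP$ has $\deg q\ge N-1$, whatever
its order.
\end{thm}

\begin{proof}
Theorems \ref{thm:cont} and \ref{thm:disc} show that (iii) implies (i) and
(ii). Conversely, suppose that $(\gamma,p,q)$ solves $\cP$. We show that
$\deg q\ge N-1$. If $\omega<0$, this only says that $q\ne0$, which is part of
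Lemma \ref{lem:count}. If $\omega\ge0$, define
$0=\sigma_0<\dots<\sigma_{N-1}\le\infty$ by
\[
\Phi(\sigma_j)=\Phi(0)-j\,\Phi(\omega).
\]
Fix $j\le N-2$. If $\sigma_{j+1}<\infty$, then $\sigma_j<\omega$. Let $m$ and
$r$ be the center and radius of $\Gamma(\sigma_j,\sigma_{j+1})$. Lemma
\ref{lem:phi} gives $d(m)=r$, that is,
\[
|m+\lambda-ib|=\sqrt{Q(m)+R^2}=R+r .
\]
So this circle touches $\partial\cD$ at a point $z$ of the open segment from
$m$ to $-\lambda+ib$. This point has $\re z\ge\sigma_j\ge0$ and $0<\im z<b$. If
$\sigma_{j+1}=\infty$, then $\sigma_j=\omega$, and the point $z=\omega+ib$ lies
on both $\Gamma(\sigma_j,\infty)$ and $\partial\cD$.

In both cases Lemma \ref{lem:model}(i) gives $\tau z\in\Sigma_\gamma$. Apply
Lemma \ref{lem:count} to the $N$ points $\tau\sigma_j$.
\end{proof}

The lower bound uses only affine problems of real dimension at most four. These
already force the order that suffices for all nonlinear problems in Hilbert
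space. In two cases the formula is particularly simple; we state them without
normalization.

\begin{cor}\label{cor:main}
\begin{enumerate}
\item[(i)] Consider the problems in which $T$ and $g$ are $1$-strongly monotone
and $\eta$-Lipschitz, $\eta>1$, and $(T,g)$ is strongly coupled monotone with
modulus $1$. Order $n$ suffices for this class if and only if $\eta^2<2n^2+1$.
\item[(ii)] Consider the problems in which $T$ and $g$ are monotone, with
Lipschitz constants $\eta$ and $\beta$, and $(T,g)$ is strongly coupled
monotone with modulus $\alpha<\eta\beta$. Order $n$ suffices for this class if
and only if
\[
\frac\alpha{\eta\beta}>\frac{1-\cos(\pi/n)}{3+\cos(\pi/n)} .
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) After normalization, $\lambda=1/\eta$ and $\alpha=\lambda^2$. Then
$\Phi(s)=1/(s+\lambda)$, and
$N=1+\lfloor R/\lambda\rfloor=1+\lfloor\sqrt{(\eta^2-1)/2}\rfloor$.

(ii) After normalization, $\Phi(0)=\pi/(2\sqrt\alpha)$ and
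$\Phi(\omega)=\alpha^{-1/2}\arcsin\sqrt{2\alpha/(1+\alpha)}$. So $n\ge N$ if
and only if $2\alpha/(1+\alpha)>\sin^2(\pi/(2n))$. Solve for $\alpha$.
\end{proof}

We next return to the hypotheses of \cite{Tran2,Tran3}, where $g$ need not be
monotone.

\begin{thm}\label{thm:one}
Let $0<\lambda\le\frac12$ and $G:=\lambda^{-1}\log(1+\lambda/\alpha)$. The
least order $n^*$ of a residual system that solves $\cP(\lambda,-1,\alpha)$
satisfies
\[
G/3<n^*\le1+8G .
\]
The same bounds hold for the least number of steps of a residual method.
\end{thm}

\begin{proof}
For the upper bound take $\gamma=\alpha+\lambda/2$. For $s\ge0$,
\[
Q(s)=s^2-\alpha s+\alpha^2+\frac\lambda2(s+\alpha)
\ge\frac14(s+\alpha)(s+\alpha+2\lambda).
\]
So $\gamma$ is admissible and
$\Phi(0)\le\frac2\lambda\log(1+2\lambda/\alpha)\le4G$. Suppose that
$\omega\ge0$. For $s\ge\omega$ we have
$Q(s)\le(s+\ell+\sqrt{\gamma\alpha})^2$. Since $\gamma\le5/4$, this gives
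$\Phi(\omega)\ge1/(R+\sqrt{\gamma\alpha})\ge1/2$. Thus $N_\gamma\le1+8G$ for
either sign of $\omega$, and Theorems \ref{thm:cont} and \ref{thm:disc} apply.

For the lower bound let $\gamma>0$ be arbitrary, and put
\[
t_j=\frac\alpha\lambda\Big[\Big(\frac{1+\lambda}{1-\lambda}\Big)^j-1\Big],
\qquad u=\lambda+i\sqrt{1-\lambda^2}.
\]
Suppose that $t_{j+1}\le1$. The center $m$ and radius $r$ of
$\Gamma(t_j,t_{j+1})$ satisfy $r-\lambda m=\alpha$ and $m+r\le1$. On $H=K=\C$,
take $f=0$, $T(w)=uw$ and $g(w)=(ru-m)w$. This problem belongs to
$\cP(\lambda,-1,\alpha)$, and $A=\gamma g$. Hence the point $\gamma(m-ru)$ lies
in $\Sigma_\gamma\cap\Gamma(\gamma t_j,\gamma t_{j+1})$. By Lemma
\ref{lem:count}, the order is at least the number of $j\ge0$ with $t_j\le1$.
This number exceeds
$\log(1+\lambda/\alpha)/\log\frac{1+\lambda}{1-\lambda}$, and
$\log\frac{1+\lambda}{1-\lambda}\le3\lambda$ for $\lambda\le\frac12$.
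\end{proof}

The convergence factor in Corollary \ref{cor:rate} is exponentially close to
one. This cannot be avoided by any number of steps.

\begin{thm}\label{thm:rate}
Let $0<\varrho<1$. Suppose that a residual method satisfies
$\limsup_j\|w_j-w^*\|^{1/j}\le\varrho$ for all problems in $\cP(0,0,\alpha)$
and all initial data. Then
\[
\varrho\ge\tanh\frac{\pi^2}{4\nu}\ge1-2e^{-\pi^2/(2\nu)},
\qquad\text{where}\quad\nu:=\artanh\sqrt{\frac{2\alpha}{1+\alpha}} .
\]
Here $\nu\sim\sqrt{2\alpha}$ as $\alpha\to0$.
\end{thm}

\begin{proof}
Use the sequences $w_j=(1+\xi)^jv$ from the proof of Lemma \ref{lem:count},
together with Lemma \ref{lem:model}(ii). They show that $p-\sqrt\gamma zq$ has
no zero with $|1+\xi|>\varrho$ when $z\in\cD$. Since $p$ and $q$ are real, the
same holds when $\bar z\in\cD$. Hence
\[
\varphi(u):=\gamma^{-1/2}\,(p/q)(\varrho/u-1)
\]
is meromorphic in the unit disc and omits $\cD$ and its mirror image in the
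real axis. Moreover $\varphi(0)=\infty$, and $\varphi(\varrho)=0$ by Lemma
\ref{lem:count}.

Let $\mathcal M(z)=(z-i\sqrt\alpha)/(z+i\sqrt\alpha)$. Outside the two discs we
have $|z|^2+\alpha>2b|\im z|$, with $b^2=(1+\alpha)/2$. Therefore
\[
\big|\log|\mathcal M(z)|\big|
=\artanh\frac{2\sqrt\alpha\,|\im z|}{|z|^2+\alpha}<\nu .
\]
So $\mathcal M\circ\varphi$ has a holomorphic logarithm $\Psi$ with $\Psi(0)=0$
and $|\re\Psi|<\nu$. As $\mathcal M(0)=-1$, the value $\Psi(\varrho)$ is an odd
multiple of $i\pi$. The function $\tan(\pi\Psi/(4\nu))$ maps the unit disc into
itself and fixes $0$. The Schwarz lemma at $u=\varrho$ gives the result.
\end{proof}

\begin{remark}
The lower bounds concern the systems and methods of Definition \ref{def:sys}.
These have constant coefficients and see the problem only through $A$, at one
point at a time. More information can lower the order. Indeed, \eqref{ball}
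gives $\langle u,u_1+u_2\rangle\ge\|u\|^2+\gamma\alpha$, the inequality behind
the implicit method of \cite{He}. So $(A,T+\gamma g)$ is strongly coupled
monotone. If $\ell>0$, the proofs in Sections \ref{sec:ex}--\ref{sec:disc}
apply to $(B_0,B_1,B_2)=(A,T+\gamma g,I)$. They give a convergent second-order
system that uses $T+\gamma g$ as a separate input.
\end{remark}

\section{Numerical Example}\label{sec:num}

The following example can be checked in exact arithmetic.

\begin{exm}
Let $\lambda=\zeta=\frac13$ and $\alpha=\frac19$. This is the borderline case
$\eta=3$, $n=2$ of Corollary \ref{cor:main}(i), so the minimal order is three.
Here $R=b=\frac23$, and \eqref{quat} gives the following operators on
$\C^2=\R^4$:
\[
T=\frac13\begin{pmatrix}1+2i&-2\\2&1-2i\end{pmatrix},\qquad
g=\frac13\begin{pmatrix}1+2i&2\\-2&1-2i\end{pmatrix}.
\]
Take $\gamma=1$, $f=0$ and $v=(0,1)^\top$. For each plane $K$ in the table,
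$Av=-zv$. The last column states what \eqref{hur} requires of a second-order
system $\ddot w+p_1\dot w+q_1\frac d{dt}A(w)+q_0A(w)=0$ with $q_0>0$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$K$ & $z$ & Necessary condition\\ \hline
$\C\,(1,-1)^\top$ & $(1+2i)/3$ & $\phi_1(z)>0$, that is, $3p_1>q_1$\\ \hline
$\C\,(5,-3+4i)^\top$ & $(1+2i)/15$ & $\phi_0(z)>0$, that is, $3p_1<q_1$\\ \hline
\end{tabular}
\end{center}
No choice of coefficients meets both conditions. Time-varying coefficients do
not rescue \eqref{hb} either. For both planes, its trajectory with $w(0)=v$ and
$\dot w(0)=0$ stays in $\C v$. If $\rho\ge0$, then $\Xi=\|w\|^2$ satisfies
$\ddot\Xi+\kappa\dot\Xi\ge0$, so $\Xi$ never decreases.

On the other hand, $\Phi(s)=1/(s+\frac13)$, and Proposition \ref{prop:chain}
gives the chain $0,\frac16,\frac23$. By Theorem \ref{thm:cont}, for all large
$\Lambda$ the system
\[
\Lambda^{-3}w^{(3)}+\Lambda^{-1}\frac{d^2}{dt^2}\Big[A(w)+\frac23w\Big]
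+\frac d{dt}\Big[A(w)+\frac16w\Big]+A(w)=0
\]
converges exponentially for every problem in $\cP(\frac13,\frac13,\frac19)$.
\end{exm}

\section{Conclusion}\label{sec:con}

The smallness condition in the theory of residual dynamics for the GIMVIP can
be removed by raising the order of the system, and no fixed order removes it
for all values of the constants. For a common normalized modulus of
monotonicity, the least order is exactly \eqref{N} with $\gamma=1$, in both
continuous and discrete time.

For unequal moduli $\lambda,\zeta\ge0$, our theorems place the least order
between the values of $N$ for the common moduli $\max\{\lambda,\zeta\}$ and
$(\lambda+\zeta)/2$. We have not determined its exact value in that case, nor
the effect of time-varying coefficients in systems that contain derivatives of
the residual.

\end{document}
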